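# Asynchronous Product Programs are Exponentially Stronger than Causal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most coupling proofs of rapid mixing are *causal*: two copies of a Markov chain advance in lockstep, each with fresh randomness. The loop rule of the program logic ×pRHL can also hold one copy still while the other moves. This feature gives no access to future samples, and the logic was taken to inherit the known lower bounds for causal couplings. We show that it can beat every causal coupling by an exponential factor.

First, we give a lazy symmetric random walk on the lamplighter group $\mathbb Z_2\wr\mathbb Z_n$, for $n$ a fifth power, with four generators of which two have probability $\Theta(n^{-3/5})$. One application of the loop rule proves that it mixes in polynomial time, yet every causal coupling needs time $\exp(\Omega(n^{1/5}))$. Second, we give a symmetric chain on at most $2^{n+1}$ states for which the logic again proves polynomial mixing, while causal couplings need time $\exp(\Omega(n))$. On this chain, lockstep couplings that sample $L$ steps at once still need time $\exp(\Omega(n/L))$. In both cases the product programs run in polynomial time given an advice string.

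## 1. Introduction

To show that a Markov chain forgets its starting point, one can run two copies and correlate their moves so that they meet. Typically both copies take their $t$-th step together, and each step has the correct distribution given the joint past. Such couplings are called *causal* or *Markovian*, and they include all couplings built by path coupling [6]. Kumar and Ramesh [17] showed that they can need exponential time on a rapidly mixing chain. The usual way around such obstacles is to look ahead, letting the present move of one copy depend on future moves of the other [8, 13, 15].

Barthe, Grégoire, Hsu and Strub [5] introduced ×pRHL, a logic in which a coupling proof is a *product program* simulating both copies. Their rule for loops lets the product choose, at each iteration, whether to advance the left copy, the right copy, or both. They use it for the Dynkin process, where the player who is behind always moves. In discussing completeness, they state that all couplings in their logic are causal and appeal to the Kumar–Ramesh bound [5, §3.3].

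This raises a question about the new rule. The two runs of the Dynkin process have different lengths, so some asynchrony is natural there. In a mixing proof, both copies run for exactly $T$ steps. Can it help to choose the order of these steps, if every sample must be used as soon as it is drawn?

We show that it helps exponentially. Our main example places $n$ cards in a ring, with a pointer performing a lazy symmetric random walk. The pointer usually moves one place. Occasionally it moves two places and turns over the card that it skips.

To repair a card on which two copies disagree, a coupling must let the pointers separate. Until they rejoin, both pointers may spoil other cards. A product program can repair the cards from left to right and, while the pointers are apart, move only the one among the unrepaired cards. A causal coupling must move both. We prove that no causal strategy can outrun the resulting damage, whatever order of repairs it chooses.

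**Summary of contributions.**

- We show that for a finite lazy chain, any schedule that makes two copies meet, even after different numbers of steps, gives a ×pRHL proof of mixing at a fixed time with polynomial overhead (§3).
- We separate ×pRHL from causal couplings on a symmetric random walk on a group: polynomial time against $\exp(\Omega(n^{1/5}))$ (§4, Theorem 5).
- We give a second chain where the gap is $\exp(\Omega(n))$. The lower bound is still $\exp(\Omega(n/L))$ if the samples of $L$ consecutive iterations are hoisted and coupled jointly (§5, Theorem 11).

Thus, with causality defined as by Kumar and Ramesh, the inclusion stated in [5] is false, and lower bounds for causal couplings do not in general transfer to the logic.

## 2. Preliminaries

We present a Markov chain $P$ on a finite set $\Omega$ by a distribution $\mu$ and a function $\mathsf{step}$, so that $\mathsf{step}(x,r)$ has law $P(x,\cdot)$ when $r\sim\mu$. The following program $\mathsf{chain}(T)$ runs it from $s$. The list `log` is a ghost variable.

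```
x ← s;  i ← 0;  log ← [];
while i < T do
    r ←$ μ;  x ← step(x, r);  log ← r :: log;  i ← i + 1
```

The chain is *lazy* if $P=(I+Q)/2$ for a transition matrix $Q$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Definition 1.** A *causal coupling* of $P$ is a process $(X_t,Y_t)$ adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_t$, the states $X_{t+1}$ and $Y_{t+1}$ have laws $P(X_t,\cdot)$ and $P(Y_t,\cdot)$. A *lockstep coupling with look-ahead $L$* is a causal coupling of $P^L$.

A causal coupling may use the whole past, private randomness and unbounded computation.

A ×pRHL judgment relates two programs and names a product program. By the soundness theorem of [5], the output of a derivable product is a coupling of the outputs of the two programs. For two copies of $\mathsf{chain}(T)$, with variables tagged 1 and 2, this gives
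$$\mathrm{TV}\big(P^T(s_1,\cdot),P^T(s_2,\cdot)\big)\le \Pr[x_1\ne x_2],$$
where the probability is taken in the product.

We say that ×pRHL *proves $\varepsilon$-mixing in $T$ steps* if some derivable product has $\Pr[x_1\neq x_2]\le\varepsilon$ for all $s_1,s_2$. As in [5], this probability is bounded outside the logic. We assume that expressions can denote polynomial-time functions.

If the loop is handled by the synchronous rule [While-S], then soundness, applied to the loop body, shows that the product is a causal coupling. Our lower bounds therefore cover all such derivations.

## 3. Scheduled Product Programs

### 3.1 Schedulers

**Definition 2.** A *scheduler* for $P$ runs two copies of the chain by a sequence of *moves*. Before each move it inspects the past and deterministically chooses one of three options:

- advance the left copy with a fresh sample from $\mu$;
- advance the right copy with a fresh sample from $\mu$;
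- advance both copies with a fresh sample from a chosen coupling $\gamma$ of $\mu$ with itself.

**Proposition 3.** For every scheduler and every $T$, there is a ×pRHL derivation for two copies of $\mathsf{chain}(T)$ whose product follows the scheduler until one counter reaches $T$, and then finishes the other copy. It uses [While] once, and a constant number of other rules.

*Proof.* Replaying the scheduler against $s_1,s_2,\mathit{log}_1,\mathit{log}_2$ recovers the order of all past moves. So its next choice $\mathit{ch}$ and its coupling $\gamma$ are functions of the program variables.

Let $e_j$ be the guard $i_j<T$. Apply [While] with invariant $\top$, with $k_1=k_2=1$ and $e=e_1\lor e_2$, and with
$$
\begin{aligned}
p_0&= e_1\land e_2\land \mathit{ch}=\text{both},\\
p_1&= e_1\land(\neg e_2\lor \mathit{ch}=\text{left}),\\
p_2&= e_2\land(\neg e_1\lor \mathit{ch}=\text{right}).
\end{aligned}
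$$
Exactly one of these holds when $e$ does, and each implies the required guards. The one-sided loops are lossless because their counters increase.

For $p_0$, the rule [Struct] removes the true guards, and we conclude by [Rand] with $\gamma$, [Assg] and [Seq]. For $p_1$ and $p_2$ we use the one-sided rules for sampling and assignment. ∎

### 3.2 Convergence from Meeting

A scheduler may bring the copies to the same state with different counters, which does not yet compare them at time $T$. We remove the difference by guessing it in advance.

**Proposition 4.** Let $P$ be lazy. Suppose that a scheduler brings every pair of states to a common state in at most $\tau\ge1$ expected moves. Then, for $0<\varepsilon\le1/2$, ×pRHL proves $\varepsilon$-mixing in $T$ steps whenever
$$T\ge C\tau^3\log(|\Omega|/\varepsilon).$$
If the chain and the scheduler are computable in polynomial time, then so is the product, given an advice string of length at most $T$.

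*Proof.* Put $m=\lceil2\tau\rceil$ and $t=4m^2$. Within $m$ moves, the given scheduler makes the copies meet with probability at least $1/2$. On this event, let $\Lambda\in[-m,m]$ be the number of left steps minus the number of right steps.

We work in epochs, each starting with equal counters. If the states are equal, we use identical samples forever. Otherwise we choose an integer $k\in[-m,m]$ uniformly at random and proceed as follows.

1. Advance the left copy alone for $t-k$ steps, and the right copy alone for $t$ steps.
2. Run the given scheduler until the copies meet, for at most $m$ moves.
3. Advance the copy with the smaller counter until the counters agree.

An epoch uses $O(\tau^2)$ steps on each side. It ends in equal states if the copies meet in step 2 with $\Lambda=k$.

By laziness, $P^{t-k}=\sum_j\binom{t-k}{j}2^{-(t-k)}Q^j$. By Stirling's formula, each coefficient with $|j-t/2|\le m$ is at least $c/m$. Hence $P^{t-k}\ge c\nu$ entrywise, where $\nu$ is the average of these $Q^j$ and does not depend on $k$. So an epoch starting from $(x,y)$ succeeds with probability at least
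$$\frac{c}{2m+1}\sum_{k=-m}^m\ \Pr_{\nu(x,\cdot)\times P^t(y,\cdot)}[\text{the copies meet with }\Lambda=k]\ \ge\ \frac{c}{2(2m+1)}.$$

After $O(\tau\log(|\Omega|/\varepsilon))$ epochs, the failure probabilities of all $|\Omega|^2$ initial pairs sum to at most $\varepsilon$. By averaging, this also holds for some fixed sequence of guesses $k$. We take that sequence as advice and apply Proposition 3. ∎

## 4. Application: A Random Walk on a Group

### 4.1 The Leapfrog Walk

Let $n=\ell^5$ for an integer $\ell\ge3$, and let $p=\ell^{-3}$. A state consists of a ring of cards $w\in\{0,1\}^{\mathbb Z_n}$ and a pointer $h\in\mathbb Z_n$. One step is

```
r ←$ μ;
if |r| = 2 then w[h + r/2] ← 1 − w[h + r/2];
h ← h + r
```

where
$$\mu(0)=\tfrac12,\qquad \mu(\pm1)=\tfrac{1-p}4,\qquad \mu(\pm2)=\tfrac p4.$$

Let $\mathsf t$ and $\mathsf a$ be the shift and the lamp generator of $\mathbb Z_2\wr\mathbb Z_n$. Our chain is the lazy symmetric random walk with generators $\mathsf t^{\pm1}$ and $(\mathsf{tat})^{\pm1}$. In particular it is reversible, its stationary distribution is uniform, and it looks the same from every state.

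**Theorem 5.** The leapfrog walk has the following properties.

1. For $0<\varepsilon\le1/2$, ×pRHL proves $\varepsilon$-mixing in $O\big(n^{15}(n+\log(1/\varepsilon))\big)$ steps.
2. Start from two states with the same pointer and opposite cards. Then every causal coupling satisfies, for all $T\ge1$,
$$\Pr[X_t=Y_t\text{ for some }t\le T]\le CT\exp(-cn^{1/5}).$$

The separation is asymptotic. We have not optimized the exponents, and the constant $c$ from our proof is very small.

Call a card *clean* if the two copies agree on it, and *dirty* otherwise.

### 4.2 The Product Program

Part 1 follows from Proposition 4 and the next lemma.

**Lemma 6.** A polynomial-time scheduler makes any two copies of the leapfrog walk meet in $O(n^5)$ expected moves.

*Proof.* The scheduler repeats *rounds* until one succeeds. A round first advances the left copy until the pointers coincide, which takes $O(n^2)$ expected moves.

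Number the cards $1,\dots,n$. The round then proceeds in *stages*. Between stages the pointers coincide and cards $1,\dots,f-1$ are clean, where $f$ is called the frontier. Initially $f=1$, and the round succeeds when $f=n+1$. If card $f$ is clean, the stage simply increments $f$. Otherwise it has two parts.

*Repair.* Advance both copies with identical samples, except at position $f-1$. There, give each of the pairs $(2,1)$ and $(1,2)$ probability $p/4$, taking this mass from $(2,2)$ and $(1,1)$. Continue until one of these two pairs occurs. Card $f$ is now clean, and the pointers are at $f$ and $f+1$.

*Rejoin.* Regard these two positions as integers. Advance only the copy whose pointer is further right, until the positions are equal. Abort the round if a pointer reaches $n+2$ or beyond.

While rejoining, the right pointer may *overshoot*: from distance 1 it leaps over the other pointer, and the two exchange roles, again at distance 1. Let $J$ be the number of overshoots. If there is no abort, the rejoining only turns cards with indices in $[f-J+1,n]$. So we take $\max(1,f-J+1)$ as the new frontier.

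Put $m=n+1-f$, and split the rejoining at the overshoots. Each piece starts at distance 1. It ends in an overshoot with probability at most $p$, because at distance 1 the odds of overshooting against rejoining are $p:(1-p)$. The signed distance is a martingale, and an abort requires distance at least $m+1$. By optional stopping, a piece therefore aborts with probability at most $(1+p)/(m+1)$. Summing over pieces,
$$\mathbb E J\le \frac p{1-p},\qquad \Pr[\text{abort}]\le\frac{1+p}{(1-p)(m+1)}.$$

Without an abort, the new value of $m$ is at most $m-1+J$. Assign the value $(m+1)^{-2}$ to the current frontier and the value $0$ to an aborted round. Since $(m+J)^{-2}\ge m^{-2}(1-2J/m)$ and $p\le1/27$, the expected value after the stage is at least
$$\frac1{m^2}\Big(1-\Pr[\text{abort}]-\frac{2\,\mathbb EJ}m\Big)\ \ge\ \frac1{m^2}\Big(1-\frac{3}{2(m+1)}\Big)\ \ge\ \frac1{(m+1)^2}.$$
So the value is a bounded submartingale. Moreover, $m$ falls by at least $1/2$ per stage in expectation, if we count an abort as $m=0$. Hence a round has at most $2n$ stages in expectation, and it succeeds with probability at least $(n+1)^{-2}$.

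A repair needs $2/p$ visits to position $f-1$ in expectation, and so takes $O(n^2+n/p)=O(n^2)$ expected moves. Rejoining also takes $O(n^2)$ expected moves. A round thus costs $O(n^3)$ expected moves, and $O(n^2)$ rounds suffice in expectation. ∎

### 4.3 Cleaning Requires Many Switches

We turn to part 2. We may assume that $\ell$ is large. Fix a causal coupling from the given initial states, and let the copies run independently after time $T$. Write $H_t,H'_t$ for the pointers and $D_t$ for the set of dirty cards.

The pointers are *apart* if $H_t\ne H_t'$. A *switch* is a step at which they separate or rejoin. Its *location* is their common position, just before a separation or just after a rejoining. The times at which the pointers coincide divide the run into *episodes*. An episode is either a single step that changes no card's status, or an excursion with exactly two switches.

We partition the ring into *cells* of $\ell$ consecutive cards, and also into $\ell$ *blocks* of length $\rho=\ell^4$. An episode *wipes* a block if, during the episode, one of the pointers crosses a subinterval of the block of length $\rho/3$.

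In this subsection we show that cleaning a wiped block takes $\Omega(\rho)$ switches. The difficulty is that separated pointers also clean cards by luck, and the coupling may try to rejoin them at lucky moments. We first rule this out within a cell.

Fix a cell $I$. Its *zone* $Z$ consists of the $\ell+2$ positions adjacent to a card of $I$. A step is *active* if it starts with the pointers apart and at least one of them in $Z$. Let $d_t=|D_t\cap I|$. Between times $s$ and $t$, let $A(s,t)$ count the active steps and let $S(s,t)$ count the switches located in $Z$.

**Lemma 7.** Fix $s$. With probability at least $1-e^{-c\ell}$, every $t\ge s$ such that $d\le\ell/30$ throughout $[s,t]$ satisfies
$$d_t\ \ge\ d_s+\frac p{16}A(s,t)-2S(s,t)-\frac{\ell}{100}-1.\tag{1}$$

*Proof.* Call $x\in Z$ *good* if $x-1$ and $x+1$ are both clean cards of $I$, and *bad* otherwise. There are at most $2d+4$ bad positions.

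When the pointers are apart, give the step of each pointer a score $\Delta$:

- $\Delta=-1$ if it leaps over a dirty card of $I$;
- $\Delta=+1$ if it leaps over a clean card of $I$ that is not adjacent to the other pointer;
- $\Delta=0$ otherwise.

The change in $d$ is at least the sum of the two scores, even if both pointers leap over the same card. At most one of the two cards adjacent to a pointer is adjacent to the other pointer. Hence, under any coupling, $\mathbb E\Delta\ge p/4$ at a good position and $\mathbb E\Delta\ge-p/2$ at a bad one.

We average these drifts over the cell by adding a small corrector. Number $Z$ as $1,\dots,m-1$, where $m=\ell+3$. The operator
$$\mathcal Lf(x)=\tfrac{1-p}4\big(f(x+1)+f(x-1)-2f(x)\big)$$
has on $Z$ the Green function
$$G(x,y)=\frac4{1-p}\cdot\frac{\min(x,y)\,(m-\max(x,y))}m.$$
It satisfies $G(x,y)\le G(x,x)$ and $\sum_yG(x,y)=\frac m2G(x,x)$. Define $\psi_D=0$ outside $Z$, and
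$$\psi_D(x)=\frac p8\sum_{y\in Z}G(x,y)\big(1-6\cdot\mathbf 1[y\text{ is bad}]\big)\qquad(x\in Z).$$

If $d\le\ell/30+2$, there are at most $m/12$ bad positions, so $\psi_D\ge0$. Also $\psi_D=O(p\ell^2)=O(1/\ell)$, and its values at neighboring positions differ by $O(p\ell)$. Finally, $\mathcal L\psi_D$ equals $-p/8$ at good positions and $5p/8$ at bad ones. Thus $\mathbb E\Delta+\mathcal L\psi_D\ge p/8$ throughout $Z$.

Now let
$$\Psi_t=d_t+\mathbf 1[H_t\ne H_t']\big(\psi_{D_t}(H_t)+\psi_{D_t}(H'_t)\big)+2S(s,t)-\frac p{16}A(s,t),$$
and consider a step that starts with $d\le\ell/30$.

If the step is not active, $\Psi$ does not decrease. Indeed, $d$ can then fall only at a separation located in $Z$, and it falls by at most 2.

Suppose that the step is active. For each pointer that starts at some $x\in Z$, put
$$U=\Delta+\psi_{D'}(x')-\psi_D(x),$$
where $x'$ and $D'$ are the values after the step. The increment of $\Psi$ is at least $U^*=\sum U-p/16$. To see this, note that a pointer starting outside $Z$ contributes a nonnegative amount, and that a rejoining in $Z$ loses $O(1/\ell)$ of corrector but gains 2.

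With probability $1-O(p)$ neither pointer leaps, and then $D'=D$. Therefore, given the past,
$$\mathbb EU\ge \frac p8-O(p/\ell),\qquad \mathbb EU^2=O(p+p^2\ell^2)=O(p).$$
It follows that $\mathbb EU^*\ge p/20$, $\mathbb E(U^*)^2=O(p)$ and $|U^*|\le3$. For a small absolute constant $\sigma>0$,
$$\mathbb Ee^{-\sigma U^*}\le1-\sigma\,\mathbb EU^*+\sigma^2\,\mathbb E(U^*)^2\le1.$$

So $e^{-\sigma(\Psi_t-\Psi_s)}$ is a supermartingale until $d$ exceeds $\ell/30$. It reaches $e^{\sigma\ell/100}$ with probability at most $e^{-\sigma\ell/100}$. Outside this event, (1) holds. ∎

The next lemma concerns a single pointer, lifted to $\mathbb Z$, so the coupling plays no role in it.

**Lemma 8.** Fix a pointer, a time $s$ and a direction. Follow the pointer from time $s$ until it has first moved $\rho/4$ in that direction. With probability at least $1-Ce^{-c\ell}$, there are at least $\rho/(20\ell)$ cells, between its initial and final positions, in each of which it spends at least $\ell^4$ steps.

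*Proof.* Say the direction is right, and let $R=C_0\ell^3$ for a large constant $C_0$. The *trial* of a cell starts when the pointer first reaches the center of the cell, by which we mean two adjacent central positions. It ends when the pointer is first $R$ further right. It succeeds if the pointer spends $\ell^4$ steps in the cell meanwhile.

Steps have variance at most 1. By Kolmogorov's inequality, a pointer at the center needs more than $\ell^2/20$ steps to move distance $\ell/3$, with probability at least $1/2$. After it has moved that distance, the trial ends before the next return to the center with probability $O(\ell/R)$, by optional stopping. So for large $C_0$, with probability at least $1/2$ the trial contains $50\ell^2$ such sojourns, of which at least $20\ell^2$ are long. In that case it succeeds.

At least $\rho/(5\ell)$ consecutive cells have their whole trial within the period considered. Split them into $O(\ell^2)$ arithmetic progressions with spacing $2R$, each containing $\Omega(\ell)$ cells. Trials in one progression occupy disjoint time intervals. By the strong Markov property and the Chernoff bound, at least a quarter of them succeed, except with probability $e^{-c\ell}$. A union bound over the progressions finishes the proof. ∎

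Put $K=\rho/5000$. At the end of an episode, define the *credit* $u_B$ of a block $B$ as $1/K$ times the number of switches located in $B$ after the last episode that wiped $B$. If no episode has wiped $B$, we count from time 0.

**Lemma 9.** With probability at least $1-CTe^{-c\ell}$, the following holds. Whenever an episode ends at a time $t\le T$, every block whose cards are all clean has credit at least 1.

*Proof.* Assume the conclusions of Lemmas 7 and 8 for all $s\le T$ and all cells, pointers and directions. By a union bound, this has the stated probability.

Let $I$ be a cell with $d_t=0$, and suppose that $s_0=0$ or $A(s_0,t)\ge\ell^4$. We claim that $S(s_0,t)\ge\ell/100$.

- If $d$ exceeds $\ell/30$ somewhere in $[s_0,t]$, apply (1) from the time $s$ following the last such moment. There $d_s\ge\ell/30-2$. This case includes $s_0=0$, since $d_0=\ell$.
- Otherwise, apply (1) from $s_0$ and use $pA(s_0,t)/16\ge\ell/16$.

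In both cases the claim follows.

Now let $B$ be clean at time $t$. If $B$ was never wiped, the claim applies to all its cells with $s_0=0$. Otherwise, let $s_0$ be the time at which the crossing pointer entered the crossed subinterval during the last wipe. The pointers are apart during the crossing, so by Lemma 8 the claim applies to at least $\rho/(20\ell)$ cells of $B$.

All but two of these cells have their zones inside $B$, and each position lies in at most two zones. At most one of the switches counted belongs to the wiping episode. The credit therefore counts at least
$$\frac12\Big(\frac{\rho}{20\ell}-2\Big)\frac{\ell}{100}-1\ \ge\ K$$
switches. ∎

### 4.4 Switches are Risky in Lockstep

We now show that a switch at distance $a$ from a given position carries a risk of order $1/a$ that a pointer travels far while the two are apart.

**Lemma 10.** Lift the pointers of an episode to $\mathbb Z$, starting from their common position $x_0$. Let $z<x_0<z'$ be integers known at the start of the episode. Let $E$ be the event that, during the episode, a pointer leaves $(z,z')$ or $|H-H'|\ge n$. Then, given the past,
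$$\mathbb E\Big[\mathbf 1_{E^c}\sum_{x}\frac1{x-z+6}\Big]\le8\Pr[E],$$
where $x$ runs over the locations of the switches of the episode. The same holds with $z'-x$ in place of $x-z$.

*Proof.* Stop when the episode ends or $E$ occurs. Put
$$\delta=H'-H,\qquad M=H+H'-2z+8,\qquad W=\frac{(|\delta|-\frac12)_+}{M}.$$
Before the stopping time $M\ge8$. Up to and including it, $0\le W\le1$. Also, $W$ starts at $0$ and, on $E^c$, ends at $0$.

Let $\xi,\eta$ be the next increments of $H,H'$, and mark values after this step by a superscript $+$. As $|\xi+\eta|\le4$,
$$\frac1{M^+}\ \ge\ \lambda:=\frac{M-\xi-\eta}{M^2}\ \ge\ \frac1{2M}.$$

If $\delta=0$, then $W^+\ge\mathbf 1[\delta^+\ne0]/(4M)$.

If $\delta\geq1$, then $(|\delta^+|-\frac12)_+\ge\delta^+-\frac12+\frac12\mathbf 1[\delta^+=0]$, and so
$$W^+\ge\lambda\big(\delta-\tfrac12+\eta-\xi\big)+\frac{\mathbf 1[\delta^+=0]}{4M}.$$
Both increments have law $\mu$, whatever their joint distribution. Hence
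$$\mathbb E\Big[\lambda\big(\delta-\tfrac12+\eta-\xi\big)\Big]=\frac{\delta-\frac12}M-\frac{\mathbb E\eta^2-\mathbb E\xi^2}{M^2}=W.\tag{2}$$
The case $\delta\le-1$ is symmetric.

Thus $W$ remains a submartingale after we subtract $1/(4M)$ at each step where $\delta$ enters or leaves $0$. By optional stopping, the expected total subtracted is at most $\Pr[E]$. On $E^c$ these steps are exactly the switches, and just before a switch at $x$ we have $M\le2(x-z+6)$. This proves the first bound. The second follows by reflection. ∎

Equation (2) is where the scheduler of Lemma 6 escapes. When only the right pointer moves, $\mathbb E\eta^2-\mathbb E\xi^2$ is positive, and $W$ need not be a submartingale.

### 4.5 Combining the Scales

The risk at any one scale is too small to prevent cleaning. We combine all scales in one potential, using the divergence of the harmonic series.

*Proof of Theorem 5, part 2.* Let $\beta=K/(96\rho)$, which is an absolute constant. A nonempty set $F$ of blocks divides the ring into gaps $g_1,\dots,g_{|F|}\ge1$, the distances in blocks between cyclically consecutive members. These sum to $\ell$. Define
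$$\omega(F)=\prod_j\frac\beta{g_j},\qquad V=\sum_{F\ne\emptyset}\omega(F)\prod_{B\in F}u_B.$$
If $B\notin F$ is at distances $a$ and $b$ from its two neighbors in $F$, then
$$\frac{\omega(F\cup\{B\})}{\omega(F)}=\beta\Big(\frac1a+\frac1b\Big)\le2\beta.\tag{3}$$

*Each episode increases $V$ by at most 1 in expectation.* Let $n_B$ be the number of switches of the episode that are located in $B$, so that $\sum_Bn_B\le2$. The new credits are
$$u_B^+=(u_B+n_B/K)\,\mathbf 1[B\text{ is not wiped}].$$
Expand the new potential as a polynomial in the old credits. Its constant term is at most 1. For $F\neq\emptyset$, (3) shows that the coefficient of $\prod_{B\in F}u_B$ is at most
$$\omega(F)\,\mathbf 1[\text{no block of }F\text{ is wiped}]\Big(1+\frac{2\beta}K\sum_x\Big(\frac1{a_x}+\frac1{b_x}\Big)\Big).\tag{4}$$
Here $x$ runs over the switches located outside $F$, and $a_x,b_x$ are the distances in (3) for the block containing $x$. The factor 2 absorbs the term in which two new blocks are added.

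Fix $F$ and lift it periodically to $\mathbb Z$. Let $z$ be the left end of the last block of $F$ whose center is at most $x_0$. Let $z'$ be the right end of the next block of $F$.

The event $E$ of Lemma 10 implies that a block of $F$ is wiped. A pointer that leaves $(z,z')$ has crossed half of such a block. If instead $|H-H'|\ge n$, the range of the two pointers covers the ring, and its part on each side of $x_0$ has been crossed by a single pointer. Every block is then covered by at most three crossed pieces, one of which has length at least $\rho/3$.

On $E^c$, a switch located outside $F$ satisfies $x-z+6\le3a_x\rho$ and $z'-x+6\le3b_x\rho$. By Lemma 10, the expectation of (4) is at most
$$\omega(F)\Big(1-\Pr[E]+\frac{2\beta}K\cdot48\rho\Pr[E]\Big)=\omega(F).$$
This proves the claim.

Initially $V=0$. By optional stopping, $V$ reaches a level $v$ within $T$ episodes with probability at most $T/v$.

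*If every credit is at least 1, then $V$ is exponentially large.* Let $y_0=1$ and $y_j=\sum_{g=1}^j(\beta/g)\,y_{j-g}$. Then $y_\ell$ is the total weight of the sets $F$ containing a fixed block, so $V\ge y_\ell$.

Choose a constant $g_0$ with $\sum_{g\le g_0}\beta/g\ge2$. For $j\ge g_0$ we get $y_j\ge2\min_{1\le g\le g_0}y_{j-g}$. All $y_j$ are positive, so induction gives $y_\ell\ge c\,2^{\ell/g_0}$.

Finally, suppose that $X_t=Y_t$ for some $t\le T$. Then one of the first $T$ episodes ends with every card clean. Either the event of Lemma 9 fails, or $V\ge y_\ell$ at that time. The total probability is at most $CTe^{-c\ell}$. ∎

**Remark.** Path coupling with contraction $1-\kappa$, for an integer-valued metric of diameter $\Delta$, gives a causal coupling that meets with probability $1/2$ within $\lceil\kappa^{-1}\log(2\Delta)\rceil$ steps. So no choice of metric gives a polynomial path coupling bound for single steps of the leapfrog walk.

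## 5. Application: Hoisting

Barthe et al. also raise the question of hoisting random assignments out of loops. A little hoisting suffices for the leapfrog walk. A leap followed by a hold has the same displacement as two unit steps, so look-ahead 2 can repair a card without leaving the pointers apart. One might suspect that a short look-ahead can always replace the scheduler. We show that it cannot.

Let $\Gamma\subseteq\{0,1\}^n$. The *pausing walk* has states $(x,f)$, where $x\in\{0,1\}^n$ and the flag $f\in\{0,1\}$ is $0$ unless $x\in\Gamma$. One step does the following.

- With probability $1/2$, it does nothing.
- With probability $1/4$, it toggles $f$, provided that $x\in\Gamma$.
- With probability $1/4$, it overwrites a uniformly chosen coordinate of $x$ with a fair bit, provided that $f=0$.

The transition matrix is lazy and symmetric.

**Theorem 11.** For every $n\ge2$ there is a set $\Gamma$, recognized by a circuit of size polynomial in $n$, whose pausing walk has the following properties.

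1. For $0<\varepsilon\le1/2$, ×pRHL proves $\varepsilon$-mixing in $O\big(n^3\log^3n\cdot(n+\log(1/\varepsilon))\big)$ steps.
2. There are two states from which, for all $L,T\ge1$, every lockstep coupling with look-ahead $L$ meets within $T$ steps with probability at most $CT\exp(-cn/L)$.

*Proof.* Part 1 holds for every $\Gamma$. If a copy has its flag raised, we advance it alone. This leaves its $x$ unchanged and takes four moves in expectation. If both flags are down, we advance both copies with the same sample. Every coordinate is overwritten within $O(n\log n)$ expected moves, and Proposition 4 applies.

For part 2, the idea is that each copy is biased towards $\Gamma$, while a fixed translate of a copy is not. So the difference between the copies cannot stay fixed.

*An ideal chain.* Consider the six triples $(a,b,f)\in\{0,1\}^3$ with $f\le a$. Let $f$ be toggled with probability $1/4$ when $a=1$. Let $(a,b)$ be redrawn uniformly with probability $1/8$ when $f=0$. This chain is ergodic and symmetric, so at stationarity $\Pr[a=1]=2/3$ and $\Pr[b=1]=1/2$. Choose $L_0$ such that $L_0$ steps bring it within $1/100$ of stationarity from any state, and put $\theta=1/(200L_0)$.

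*Choosing $\Gamma$.* Let $\alpha\le\min(\theta/4,1/100)$ be a small constant, and assume that $n$ is large. Addition of vectors is modulo 2, and $|z|$ is the Hamming weight.

Call $x$ *balanced* if, for every $z$ with $1\le|z|\le\alpha n$, each of the four values of
$$\big(\mathbf 1_\Gamma(x+e_i),\ \mathbf 1_\Gamma(x+z+e_i)\big)$$
occurs for a fraction of the indices $i$ that is within $\theta$ of $1/4$. Call $x$ *safe* if every point within distance $\alpha n$ of it is balanced.

Let $\mathbf 1_\Gamma$ be the first bit of a uniformly random polynomial of degree less than $2n$ over $\mathbb F_{2^n}$. Its values are $2n$-wise independent fair bits. For $i$ outside the support of $z$, the points $x+e_i$ and $x+z+e_i$ are all distinct. By Hoeffding's inequality, a given pair $(x,z)$ violates balance with probability at most $8e^{-\theta^2n/4}$.

For small enough $\alpha$, a union bound over two Hamming balls shows that each $x$ is unsafe with probability at most $e^{-cn}$. Fix a $\Gamma$ for which at most this fraction of points is unsafe.

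The stationary distribution is uniform. So, for a small constant $c_1$, the walk avoids unsafe points for $e^{c_1n}$ steps with probability at least $1-e^{-c_1n}$, from most initial states. Choose two such states whose vectors are at distance at least $n/4$. We may assume $T\le e^{c_1n}/2$, since otherwise the bound is trivial.

*One block of $L$ steps.* We may assume $L\le\alpha n$, again because the bound is otherwise trivial. We may also assume $L\ge L_0$, by keeping the copies together once they meet and grouping consecutive blocks.

Suppose that a block starts from safe vectors $x,y$ and ends at $x',y'$. Put $z=x+y$ and $z'=x'+y'$, and let $R=\alpha n/L$. Let $N$ count the overwrites, in either copy, of coordinates in the support of $z$. The count for each copy is dominated by $\mathrm{Bin}(L,|z|/n)$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\,2^{N}\le e^{3L|z|/n}.$$
Also $|z'|\ge|z|-N$. If $|z|>R$, it follows that
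$$\mathbb E\,2^{-|z'|}\le2^{-|z|}e^{3\alpha|z|}\le e^{-R/2}.$$

Now suppose $1\le|z|\le R$. During the block, the vector $X$ of the left copy stays balanced. So each step of $(\mathbf 1_\Gamma(X),\mathbf 1_\Gamma(X+z),f)$ is within $2\theta$ in total variation of a step of the ideal chain, given the past of that copy. The same holds for the right copy. Applying this to the last $L_0$ steps,
$$\Pr[x'+z\in\Gamma]\le\tfrac12+\tfrac2{100},\qquad \Pr[y'\in\Gamma]\ge\tfrac23-\tfrac2{100}.$$
Hence $\Pr[z'\ne z]\ge1/8$ under every coupling of the block.

If $z'\ne z$ and $N=0$, then $|z'|\ge|z|+1$. Since $\Pr[N>0]\le2\alpha$,
$$\mathbb E\,2^{|z|-|z'|}\le e^{3\alpha}-\tfrac12\big(\tfrac18-2\alpha\big)\le1.$$

So $2^{-|z|}$ increases by at most $e^{-R/2}$ per block in expectation, until $z=0$ or an unsafe point is reached. By optional stopping, the probability of meeting within $T$ steps is at most
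$$2^{-n/4}+Te^{-R/2}+2e^{-c_1n}\le CTe^{-cn/L}.\qquad∎$$

**Remark.** Schedulers do not make the coupling method complete. Consider the lazy simple random walk on a $d$-regular graph with $d\ge3$ and girth $g$. While the distance $r$ between the copies lies in $[3,g/2-3]$, their contributions to its change add up, and each contribution $\Delta$ satisfies $\mathbb E(d-1)^{-\Delta}=1$. By Cauchy–Schwarz, $(d-1)^{-r/2}$ is a supermartingale in this range under every scheduler. Meeting from distant vertices therefore takes $e^{\Omega(g)}$ moves. On the Ramanujan graphs of [18], this is exponential in the mixing time.

## 6. Related Work

The closest work is that of Barthe et al. [5], developed further in Hsu's thesis [14]. The loop rule is theirs, and the rejoining step of Lemma 6 adapts their idea of choosing the moving player by position in the Dynkin process. Aguirre et al. [2] treat shift couplings in a guarded lambda calculus. To our knowledge, no superpolynomial separation between scheduled and causal couplings at a fixed time horizon has been published.

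Other logics gain strength by different means. Clutch [11] obtains asynchronous couplings from presampling tapes, a form of look-ahead. The completeness results of [4, 20] concern relational logics with quantitative reasoning, and they do not bound the meeting times of product programs.

Shift couplings were studied by Aldous and Thorisson [3], with no causality requirement. Coppersmith, Tetali and Winkler [9] consider a scheduler that chooses which of two random walks moves, without correlating their steps.

The limits of causal couplings are the subject of Kumar and Ramesh [17] and of Burdzy and Kendall [7]; Guruswami [12] gives a survey. Hayes and Vigoda [13], Burton and Kovchegov [8], and Jain, Mizgerd and Vigoda [15] obtain better mixing bounds by looking ahead. Our products never do so. Mixing of lamplighter walks is well understood by other methods [19], so the interest of Theorem 5 lies in the kind of proof and not in the mixing bound.

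Several of our tools are borrowed. Equation (2) is a discrete use of the orthogonality between the sum and the difference of two co-adapted walks, familiar from Brownian couplings [16]. The potential $V$ has the form of the partition function of a pinning model [10]. The corrector in Lemma 7 is the standard solution of a Poisson equation, and fixing the guesses in Proposition 4 is Adleman's argument [1].

## 7. Conclusion and Future Directions

We have shown that choosing which copy moves next can reduce the time needed by a coupling from exponential to polynomial. A stretched-exponential gap already occurs for a symmetric random walk on a group. On a second chain, a superpolynomial gap survives any look-ahead of length $o(n/\log n)$.

Several questions remain. Our lower bound for the leapfrog walk needs the leap probability to tend to zero. We expect a bound $e^{\Omega(n)}$ for a small constant probability, but have not proved it. The cubic overhead in Proposition 4 is probably avoidable for reversible chains. Finally, it would be interesting to find a sampler whose rapid mixing is first established by a scheduler.
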